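# A direct proof of the controllability criterion for sub-Lipschitz and pseudo-Lipschitz differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Jourani's criterion: a differential inclusion in $\mathbb R^m$ is strongly locally controllable at a solution which has no nontrivial adjoint arc. The right-hand side is closed-valued and measurable in time, and is either sub-Lipschitz, or pseudo-Lipschitz with tempered growth. The proof applies Ekeland's principle once, to a Hilbert norm of the errors in the dynamics and in the endpoints, and then makes a needle variation. It uses no necessary optimality conditions and no subdifferential calculus. The regularity and closedness assumptions on the sets of trajectories and of attainable points turn out to be unnecessary.

**Key Words.** Differential inclusion, strong controllability, seminormality, error bound, Euler–Lagrange inclusion, Ekeland's principle.

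**AMS subject classifications.** 34A60, 49J52, 49K21, 93B05.

## 1 Introduction

We consider the system
$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b],\qquad w(x):=(x(a),x(b))\in S, \tag{1}$$
where $F:[a,b]\times\mathbb R^m\rightrightarrows\mathbb R^m$ and $S\subset\mathbb R^{2m}$ is closed. An *arc* is an element of $W^{1,1}$, normed by $\|x\|=|x(a)|+\int_a^b|\dot x|$. A *trajectory* is an arc which satisfies the differential inclusion. Let $C$ be the set of trajectories, and for $u\in\mathbb R^{2m}$ put
$$G(u)=\{x\in C:\ w(x)+u\in S\}.$$
Fix a solution $z$ of (1). At $z$, the system is called:

- *seminormal* if there is $\alpha>0$ such that $d(x,G(u))\le\alpha\,d(w(x)+u,S)$ for all $x\in C$ near $z$ and all small $u$;
- *strongly locally controllable* if there is $\alpha>0$ such that, for all small $u$, some $x\in G(u)$ satisfies $\|x-z\|\le\alpha|u|$;
- *locally controllable* if $d(z,G(0,u_b))\to0$ as $u_b\to0$ in $\mathbb R^m$.

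Each property implies the next.

The main result of Jourani [11] is that the absence of nontrivial adjoint arcs (Definition 2.1) ensures controllability. It has three parts.

- **(A)** If $F$ is sub-Lipschitz and $C$ is closed, the system is seminormal [11, Theorems 4.1 and 5.2].
- **(B)** If $F$ is pseudo-Lipschitz with tempered growth for a radius $R$, and the set of trajectories within that radius is closed and Mordukhovich regular, the system is strongly locally controllable within that radius [11, Theorem 6.1].
- **(C)** If $F$ has these two properties for a family of radii, $S$ is a product, and the attainable sets are locally closed, the system is locally controllable within one of the radii [11, Theorem 6.2].

Earlier results on strong controllability are in [3, 7]. For Lipschitz inclusions, Bivas and Minkov [2] recently obtained an error bound under a different hypothesis, expressed through Clarke tangent cones.

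In [11] the adjoint arc is supplied by known necessary conditions, notably those of Clarke's memoir [5], and most of the difficulty lies there. The proofs of these conditions that we know have at least two layers. One first establishes the Euler and Weierstrass conditions for a nonsmooth, nonconvex Bolza problem by an approximation argument [10, 15, 5]. A second approximation then reduces the inclusion to such problems [7, 15, 5]. In [5] a further transformation reduces pseudo-Lipschitz inclusions to bounded ones; see also [1]. Ioffe's shorter proofs [8, 9] also pass through necessary conditions for unconstrained nonsmooth problems.

Our aim is to prove (A), (B) and (C) with no such intermediate theorem. We work with pairs $(x,y)$ satisfying $\dot x(t)\in F(t,y(t))$, and with the residual
$$\Psi(x,y)=\Big[d(w(x)+u,S)^2+\int_a^b k\,|x-y|^2\Big]^{1/2}.$$
At an Ekeland point, either $\Psi=0$ and $x$ is the required trajectory, or the formula $\dot p=k(x-y)/\Psi$ gives an approximate adjoint arc, already normalized. A single pointwise inequality then yields the Euler–Lagrange inclusion, the maximum condition and nontriviality. Neither relaxation nor Filippov's theorem is needed, and the abstract error bounds of [11, Sections 3–4] are bypassed.

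The individual devices are known. The auxiliary variable $y$ with a quadratic penalty is the decoupling used by Clarke [4, 5] and by Vinter and Zheng [15]. Normalization by the square root of a sum of squares comes from Mordukhovich's metric approximations [13]. Needle variations at an approximate minimizer go back to Ekeland [6]. Working inside a smaller radius and then enlarging it is familiar from [5, 1], and Lemmas 2.1, 2.2 and 4.1 are standard in substance. The step we have not seen elsewhere is to put the decoupling term inside the norm of the residual, which merges the two layers into one.

Theorem 5.1 proves (A) without closedness of $C$. Theorem 6.1 proves (B) and (C) without the regularity, closedness and product assumptions, and gives strong controllability in both. In [11], Theorem 5.2 is phrased in terms of an intermediate qualification condition from which (A) is deduced. We do not prove that condition, because it can fail under the hypotheses of (A); see Example 5.1.

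Our standing assumption is that of [11]:

**(H)** *$F$ has closed values and $F(\cdot,x)$ is Lebesgue measurable for every $x$.*

## 2 Background

Finite-dimensional norms are Euclidean, $\mathbb B$ is the closed unit ball, and unmarked integrals are over $[a,b]$. For a set $E$, a point $e\in E$ and $\gamma\ge0$, we write $\xi\in N^F_\gamma(E,e)$ if
$$\langle\xi,e'-e\rangle\le\gamma|e'-e|+o(|e'-e|)\quad\text{as } e'\to e \text{ in } E.$$
The limiting normal cone $N_L(E,e)$ consists of the limits of sequences $\xi_n\in N^F_{\gamma_n}(E,e_n)$ with $\gamma_n\to0$ and $e_n\to e$ in $E$. It is a closed cone. Put
$$\mathcal N(t)=N_L\big(\mathrm{Gr}\,F(t,\cdot),(z(t),\dot z(t))\big),\qquad A(t,q)=\mathrm{co}\{\xi:(\xi,q)\in\mathcal N(t)\}.$$
In coderivative notation, $A(t,q)=\mathrm{co}\,D_L^*F(t,z(t),\dot z(t))(-q)$.

**Definition 2.1** *Let $R:[a,b]\to[0,+\infty]$. An arc $p$ is an adjoint arc of radius $R$ if*
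$$(p(a),-p(b))\in N_L(S,w(z)) \tag{2}$$
*and, for almost every $t$,*
$$\dot p(t)\in A(t,p(t)), \tag{3}$$
$$\langle p(t),v-\dot z(t)\rangle\le0\quad\text{for all } v\in F(t,z(t))\text{ with }|v-\dot z(t)|<R(t). \tag{4}$$
*It is nontrivial if $p\not\equiv0$.*

Besides textbook real and functional analysis, we use two facts.

- *Ekeland's principle* [6]. Let $J\ge0$ be continuous on a complete metric space $(X,\Delta)$, and let $\omega_0\in X$ and $n>0$. Then there is $\omega$ with $\Delta(\omega,\omega_0)\le nJ(\omega_0)$ which minimizes $J+\frac1n\Delta(\cdot,\omega)$.
- *Castaing representation* [14, Theorems 14.5 and 14.8]. Let $\Gamma:[a,b]\rightrightarrows\mathbb R^d$ have nonempty closed values and a Lebesgue$\,\otimes\,$Borel measurable graph. Then $\Gamma$ has countably many measurable selections whose values are dense in $\Gamma(t)$ for each $t$.

The following condition serves for both classes of inclusions.

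**Definition 2.2** *A summable function $r>0$ is an admissible radius, with margin $\mu\in\,]0,1]$, if there are $\varepsilon>0$ and a summable $k$ such that, for almost every $t$ and all $x,y\in z(t)+\varepsilon\mathbb B$,*
$$v\in F(t,y),\ \ |v-\dot z(t)|<(1+2\mu)r(t)\ \Longrightarrow\ d(v,F(t,x))\le k(t)|x-y|, \tag{L}$$
$$d(\dot z(t),F(t,x))\le r(t). \tag{T}$$

We may and do take $\varepsilon\le1$ and $k\ge r$. Null sets of times are discarded without comment.

**Lemma 2.1** *For an admissible radius, the sets*
$$\Gamma(t)=\{(y,v):\ |y|\le\varepsilon,\ |v|\le(1+\mu)r(t),\ \dot z(t)+v\in F(t,z(t)+y)\}$$
*are closed and contain $(0,0)$, and $\Gamma$ has measurable graph.*

**Proof.** Let $(y,v)$ satisfy the two bounds, and put $\bar y=z(t)+y$, $\bar v=\dot z(t)+v$. We claim that $\bar v\in F(t,\bar y)$ if and only if
$$d(\bar v,F(t,q))\le k(t)|q-\bar y|\quad\text{for all } q\in\mathbb Q^m \text{ with } |q-z(t)|\le\varepsilon .$$
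Necessity is (L). Conversely, take such points $q_i\to\bar y$, and $v_i\in F(t,q_i)$ with $v_i\to\bar v$. For large $i$, (L) applies to $v_i$ and gives $d(v_i,F(t,\bar y))\to0$. This proves the claim. The countably many inequalities above involve functions measurable in $t$ and continuous in $(y,v)$, so the lemma follows. $\diamondsuit$

This is our only use of the measurability of $F$. **In all remaining proofs we take $z=0$**, replacing $F(t,x)$ by $F(t,z(t)+x)-\dot z(t)$ and $S$ by $S-w(z)$.

**Lemma 2.2** *Suppose that there is an admissible radius, with associated function $k$.*

1. *For almost every $t$, the map $A(t,\cdot)$ has closed graph and $A(t,q)\subset k(t)|q|\mathbb B$.*
2. *Let $(p_n)$ be a uniformly bounded sequence of arcs, with all $|\dot p_n|$ bounded by one summable function. Suppose that, for almost every $t$, each cluster point $(\xi,q)$ of $(\dot p_n(t),p_n(t))$ satisfies $\xi\in A(t,q)$. Then a subsequence converges uniformly to an arc satisfying (3).*

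**Proof.** 1. Let $(\xi,q)\in N^F_\gamma(\mathrm{Gr}\,F(t,\cdot),(y,v))$, with $(y,v)$ near $(0,0)$. Move $y$ a small distance $\tau$ in the direction of $\xi$. By (L), we can stay in the graph by moving $v$ at most $k(t)\tau$. Hence $|\xi|\le k(t)|q|+\gamma(1+k(t))$, and the bound follows in the limit. Closedness follows from this bound, the closedness of $\mathcal N(t)$ and Carathéodory's theorem.

2. By the Ascoli and Dunford–Pettis theorems, we may assume that $p_n\to p$ uniformly and $\dot p_n\to\dot p$ weakly in $L^1$. For almost every $t$, the distance from $\dot p_n(t)$ to the closed convex set $A(t,p(t))$ tends to $0$. By Mazur's lemma, suitable convex combinations of the tails of $(\dot p_n)$ converge to $\dot p$ almost everywhere. This gives (3). $\diamondsuit$

## 3 Error bound

**Theorem 3.1** *Let $r$ be an admissible radius with margin $\mu$, and suppose that there is no nontrivial adjoint arc of radius $r$. Then there are $\alpha,\delta>0$ with the following property. Whenever*
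$$x\in C,\qquad |\dot x-\dot z|\le r\ \text{ a.e.},\qquad \|x-z\|+|u|\le\delta,$$
*there is $x'\in G(u)$ such that*
$$\|x'-x\|\le\alpha\,d(w(x)+u,S)\qquad\text{and}\qquad|\dot x'-\dot z|\le(1+\mu)r\ \text{ a.e.}$$

**Proof.** Suppose not. For each $n$, let $(z_n,u_n)$ be a pair $(x,u)$ violating the assertion with $\alpha=n$ and $\delta=n^{-2}$. Since $0\in S$,
$$d_n:=d(w(z_n)+u_n,S)\le2n^{-2}.$$
We shall construct a nontrivial adjoint arc of radius $r$. Put
$$M=1+\Big(\int k\Big)^{1/2},\qquad c=\frac{3M+6}{\mu},\qquad\varphi(t,v)=c\max\{|v|-r(t),0\}.$$
The penalty $\varphi$ will keep velocities strictly below the bound $(1+\mu)r$ imposed by $\Gamma$.

*Step 1. Ekeland's principle.* Let $X$ be the set of pairs $(x,y)$, where $x$ is an arc, $y$ is measurable (taken up to null sets), and $(y(t),\dot x(t))\in\Gamma(t)$ a.e. Give it the metric
$$\Delta((x,y),(x',y'))=\|x-x'\|+\int r|y-y'|,$$
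and define
$$\Psi_n(x,y)=\Big[d(w(x)+u_n,S)^2+\int k|x-y|^2\Big]^{1/2},\qquad J_n(x,y)=\Psi_n(x,y)+\int\varphi(t,\dot x).$$
Along a Cauchy sequence, $x$ converges uniformly and a subsequence of $(y,\dot x)$ converges a.e. So $X$ is complete, because $\Gamma(t)$ is closed, and $J_n$ is continuous, by dominated convergence.

For large $n$ we have $(z_n,z_n)\in X$ and $J_n(z_n,z_n)=d_n$. Ekeland's principle gives $(x_n,y_n)\in X$, at distance at most $nd_n\le2/n$ from $(z_n,z_n)$, which minimizes $J_n+\frac1n\Delta(\cdot,(x_n,y_n))$. Thus $\|x_n\|+\int r|y_n|\to0$. Passing to a subsequence, we may assume that
$$\|x_n\|\le\varepsilon,\qquad (x_n(t),y_n(t),\dot x_n(t))\to0\ \text{ a.e.} \tag{5}$$

Let $\sigma_n=\Psi_n(x_n,y_n)$. If $\sigma_n=0$, then $y_n=x_n$ a.e., so $x_n\in G(u_n)$. As $\|x_n-z_n\|\le nd_n$ and $|\dot x_n|\le(1+\mu)r$, this contradicts the choice of $(z_n,u_n)$. Hence $\sigma_n>0$.

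Let $s_n$ be a point of $S$ nearest to $w(x_n)+u_n$. Define a vector $\zeta_n=(\zeta_n^a,\zeta_n^b)$ and an arc $p_n$ by
$$\zeta_n=\frac{w(x_n)+u_n-s_n}{\sigma_n},\qquad \dot p_n=\frac{k\,(x_n-y_n)}{\sigma_n},\qquad p_n(b)=-\zeta_n^b .$$
Then $\zeta_n\in N_0^F(S,s_n)$, $s_n\to0$, and
$$|\zeta_n|^2+\int\frac{|\dot p_n|^2}{k}=1. \tag{6}$$
In particular $|p_n(t)|\le M$, by the Cauchy–Schwarz inequality. We omit the subscript $n$ in Steps 2 and 3.

*Step 2. A pointwise inequality.* Let $(x+h,y+g)\in X$ and put $Q=|w(h)|^2+\int k|h-g|^2$. Bound the distance to $S$ by the distance to $s$, expand the squares, and use $\Psi-\sigma\le(\Psi^2-\sigma^2)/(2\sigma)$. This gives
$$\Psi(x+h,y+g)-\sigma\le\langle\zeta,w(h)\rangle+\int\langle\dot p,h-g\rangle+\frac Q{2\sigma}.$$
Integrating $\langle\dot p,h\rangle$ by parts and using the minimality of $(x,y)$, we obtain
$$\begin{aligned}\int\big(\langle\dot p,g\rangle+\langle p,\dot h\rangle\big)\le{}&\langle\zeta^a-p(a),h(a)\rangle+\frac Q{2\sigma}\\&+\int\big(\varphi(t,\dot x+\dot h)-\varphi(t,\dot x)\big)+\frac1n\Big(\|h\|+\int r|g|\Big).\end{aligned} \tag{7}$$
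Taking $g=0$ and $h$ a small constant yields
$$|\zeta^a-p(a)|\le 1/n. \tag{8}$$

Next let $(\eta,v)$ be a measurable selection of $\Gamma$. Take $h(a)=0$, and let $(g,\dot h)$ equal $(\eta-y,v-\dot x)$ on $[t,t+\tau]$ and $0$ elsewhere. If $t$ is a Lebesgue point of $r$, then $\max|h|=O(\tau)$. Since $|g|\le2$, it follows that
$$Q=\int_t^{t+\tau}k|\eta-y|^2+o(\tau).$$
Divide (7) by $\tau$ and let $\tau\downarrow0$. For almost every $t$, with all functions evaluated at $t$,
$$\langle\dot p,\eta-y\rangle+\langle p,v-\dot x\rangle\le\frac k{2\sigma}|\eta-y|^2+\varphi(t,v)-\varphi(t,\dot x)+\frac{r|\eta-y|+|v-\dot x|}n. \tag{9}$$
Apply this to the selections in a Castaing representation of $\Gamma$. By continuity, for almost every $t$, *inequality (9) holds for all $(\eta,v)\in\Gamma(t)$.*

Suppose that $\eta=y+\theta(x-y)$ with $0<\theta\le1$. Then $|\eta|\le\varepsilon$, and the definition of $\dot p$ gives
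$$\langle\dot p,\eta-y\rangle-\frac k{2\sigma}|\eta-y|^2=\Big(1-\frac\theta2\Big)|\dot p|\,|\eta-y|.$$
So for such $\eta$, and $(\eta,v)\in\Gamma(t)$,
$$\tfrac12|\dot p|\,|\eta-y|+\langle p,v-\dot x\rangle\le\varphi(t,v)-\varphi(t,\dot x)+\frac{r|\eta-y|+|v-\dot x|}n. \tag{10}$$

*Step 3. A bound for $\dot p$.* Fix $t$. First take $\eta=x$ and, by (T), a point $v\in F(t,x)$ with $|v|\le r$. Then $\varphi(t,v)=0$, $|v-\dot x|\le3r$ and $|\eta-y|\le2$. Hence (10) gives $\varphi(t,\dot x)\le(3M+5)r<c\mu r$, so that
$$|\dot x|<(1+\mu)r. \tag{11}$$

Now take $\theta$ small and, by (L), a point $v\in F(t,\eta)$ with $|v-\dot x|\le k|\eta-y|$. Let $\chi=\chi_n$ be the characteristic function of $\{t:|\dot x_n(t)|\ge r(t)\}$. For small enough $\theta$ we have $(\eta,v)\in\Gamma(t)$ by (11), and $\varphi(t,v)-\varphi(t,\dot x)\le c\chi|v-\dot x|$. If $x\ne y$, divide (10) by $|\eta-y|$ and use $r\le k$ to get
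$$|\dot p|\le2k\,\big(|p|+c\chi+2/n\big). \tag{12}$$
If $x=y$, then $\dot p=0$ and (12) holds as well.

*Step 4. The limit.* By (5), for almost every $t$ and all large $n$ we have $|y_n(t)|<\varepsilon$ and $|\dot x_n(t)|<r(t)$. In particular $\chi_n\to0$ a.e. Near such a point $(y_n(t),\dot x_n(t))$, the set $\Gamma(t)$ coincides with $\mathrm{Gr}\,F(t,\cdot)$ and $\varphi$ vanishes. Therefore (9) shows that
$$(\dot p_n(t),p_n(t))\in N^F_{(1+r(t))/n}\big(\mathrm{Gr}\,F(t,\cdot),(y_n(t),\dot x_n(t))\big).$$
All cluster points of this sequence lie in $\mathcal N(t)$. By (12) and Lemma 2.2, a subsequence of $(p_n)$ converges uniformly to an arc $p$ satisfying (3). By (8), $\zeta_n\to(p(a),-p(b))$, which gives (2).

To prove (4), let $v\in F(t,0)$ with $|v|<r(t)$. By (L), there are $v_n\in F(t,x_n(t))$ converging to $v$. For large $n$, inequality (10) applies to $(x_n(t),v_n)$ and gives
$$\langle p_n(t),v_n-\dot x_n(t)\rangle\le5r(t)/n.$$
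Hence $\langle p(t),v\rangle\le0$.

Finally, (6), (12) and dominated convergence yield
$$1\le|p(a)|^2+|p(b)|^2+4\int k|p|^2 .$$
So $p$ is a nontrivial adjoint arc of radius $r$, a contradiction. $\diamondsuit$

## 4 A general result on limits of radii

The radius in Theorem 3.1 is summable. The next lemma lets us reach larger ones.

**Lemma 4.1** *Suppose that there is an admissible radius, and that for each $j\ge1$ there is a nontrivial adjoint arc $p_j$ of radius $\rho_j$. Then there is a nontrivial adjoint arc of radius $\liminf_j\rho_j$.*

**Proof.** Conditions (2)–(4) are positively homogeneous, so we may assume that $\max|p_j|=1$. By Lemma 2.2, $|\dot p_j|\le k$ with $k$ independent of $j$, and a subsequence converges uniformly to an arc $p$ satisfying (3). This arc also satisfies (2) and $\max|p|=1$. For almost every $t$, if $v\in F(t,0)$ and $|v|<\liminf_j\rho_j(t)$, then $\langle p_j(t),v\rangle\le0$ for all large $j$. This gives (4). $\diamondsuit$

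## 5 Seminormality of sub-Lipschitz differential inclusions

We use the condition of Loewen and Rockafellar [12] in the form given in [11].

**Definition 5.1** *$F$ is sub-Lipschitz at $z$ if, for some $\beta,\varepsilon>0$ and some summable $k_0\ge0$, the inequality*
$$d(v,F(t,x))\le d(v,F(t,y))+(k_0(t)+\beta N)|x-y|$$
*holds for almost every $t$, whenever $N>0$, $|v-\dot z(t)|\le N$ and $x,y\in z(t)+\varepsilon\mathbb B$.*

**Theorem 5.1** *Suppose that $F$ is sub-Lipschitz at $z$ and that there is no nontrivial adjoint arc of radius $+\infty$. Then (1) is seminormal, and hence strongly locally controllable, at $z$.*

**Proof.** Every summable $r>\varepsilon k_0$ is admissible with margin $1$. Indeed, $N=3r(t)$ gives (L) with $k=k_0+3\beta r$, while $v=y=0$ and $N\downarrow0$ give (T).

If seminormality fails, there are $z_n\in C$ and $u_n$ such that
$$\|z_n\|+|u_n|\le2^{-n},\qquad d(z_n,G(u_n))>n\,d(w(z_n)+u_n,S).$$
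For $j\ge1$ put $\rho_j=j+\varepsilon k_0+\sum_n|\dot z_n|$. This radius is summable and admissible, and it dominates every $|\dot z_n|$. So the conclusion of Theorem 3.1 fails for $\rho_j$, and there is a nontrivial adjoint arc of radius $\rho_j$. Lemma 4.1 then gives one of radius $+\infty$, a contradiction. $\diamondsuit$

The route to this conclusion in [11] passes through the condition
$$w^*\big(\partial_Ld(\cdot,S)(w(z))\big)\cap-\partial_Ld(\cdot,C)(z)=\{0\}, \tag{13}$$
numbered (7) there. Here $\partial_L$ is formed from weak-star sequential limits of approximate Fréchet subgradients. The following example, which none of our proofs uses, shows that the hypotheses of (A) do not imply (13).

**Example 5.1** Take $m=1$, $[a,b]=[0,1]$, $z=0$ and $S=\{0\}\times\mathbb R$. Let $e_n(t)=\operatorname{sign}\sin(2^n\pi t)$. Let $\psi$ be smooth, supported in $]3/4,3/2[$, with $\psi(s)=s-1$ near $s=1$. Put
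$$F(t,x)=\Big\{\sum_{n\ge1}e_n(t)\,2^{-n}\psi(2^nx)\Big\}.$$
The terms have disjoint supports in $x$, so $F$ is uniformly Lipschitz in $x$ and $C$ is closed. An adjoint arc has $p(1)=0$, so it vanishes by Lemma 2.2 and Gronwall's inequality.

The constant arcs $z_n=2^{-n}$ belong to $C$, and trajectories $z_n+h$ close to $z_n$ satisfy $\dot h=e_nh$. The functional
$$\ell_n(h)=\frac14\int(1-t+e_n)(\dot h-e_nh)=-\frac{h(0)}4+\frac14\int e_n\big(\dot h-(1-t)h\big)$$
vanishes on these $h$ and has norm at most $1$. Hence $\ell_n(x-z_n)\le d(x,C)$ for $x$ near $z_n$, so $\ell_n$ is a Fréchet subgradient of $d(\cdot,C)$ at $z_n$. Since $e_n\to0$ weak-star in $L^\infty$, we have $\ell_n\to-w^*(1/4,0)$ weak-star. As $(1/4,0)\in\partial_Ld(\cdot,S)(0)$, condition (13) fails.

## 6 Strong controllability of pseudo-Lipschitz differential inclusions

Let $R:[a,b]\times[0,+\infty[\,\to\,]0,+\infty]$ be measurable in $t$, and put $\mathcal R(t)=\liminf_{s\to+\infty}R(t,s)$. The following are Clarke's conditions [5], parametrized as in [11].

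**Definition 6.1** *$F$ is pseudo-Lipschitz with tempered growth for the radius $R$ near $z$ if each $s\ge0$ admits $\varepsilon_s>0$, $\lambda_s\in\,]0,1[$ and summable functions $k_s$ and $r_s>0$ such that, for almost every $t$ and all $x,y\in z(t)+\varepsilon_s\mathbb B$,*
$$v\in F(t,y),\ \ |v-\dot z(t)|<R(t,s)\ \Longrightarrow\ d(v,F(t,x))\le k_s(t)|x-y|,$$
$$d(\dot z(t),F(t,x))\le r_s(t)\le\lambda_sR(t,s).$$

**Theorem 6.1** *Suppose that $F$ is pseudo-Lipschitz with tempered growth for the radius $R$ near $z$, and that there is no nontrivial adjoint arc of radius $\mathcal R$. Then there are $s\ge0$ and $\alpha,\delta>0$ such that, whenever $|u|\le\delta$, some $x\in G(u)$ satisfies*
$$\|x-z\|\le\alpha|u|\qquad\text{and}\qquad|\dot x(t)-\dot z(t)|<R(t,s)\ \text{ a.e.}$$

**Proof.** For each integer $j\ge1$, choose $\mu_j\in\,]0,1/j]$ with $(1+2\mu_j)\lambda_j\le1$, and put
$$\rho_j(t)=\min\Big\{r_j(t)+j,\ \frac{R(t,j)}{1+2\mu_j}\Big\}.$$
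Then $\rho_j$ is summable, $\rho_j\ge r_j$ and $(1+2\mu_j)\rho_j\le R(\cdot,j)$. So $\rho_j$ is admissible with margin $\mu_j$. Moreover $\liminf_j\rho_j\ge\mathcal R$.

By Lemma 4.1, some $\rho_j$ has no nontrivial adjoint arc. Apply Theorem 3.1 to this radius with $x=z$. Since $d(w(z)+u,S)\le|u|$ and $(1+\mu_j)\rho_j<R(\cdot,j)$, the conclusion holds with $s=j$. $\diamondsuit$

When $R$ does not depend on $s$, this gives (B). Restricting to $u=(0,u_b)$ gives (C). With $S=S_0\times\{z(b)\}$, the contrapositive also recovers the necessary conditions for boundary trajectories which [11, Lemma 6.4] takes from [5].

The velocity ball in (4) is open, in agreement with the convention of [11, Section 2]. Bettiol, Boccia and Vinter [1] observed that this matters for necessary conditions. It matters for controllability too.

**Example 6.1** Take $m=1$, $F(t,x)=\{0,\,1+|x|,\,-1-|x|\}$, $z=0$, $S=\{(0,0)\}$ and $R=1$. Definition 6.1 is satisfied. If (4) were imposed on the closed ball, it would force $p=0$. However, a trajectory with $|\dot x|\le1$ satisfies $x\dot x=0$ a.e., so it is constant. The system is therefore not locally controllable within this radius.
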